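# Data Disclosure with a Random Leakage Matrix: Optimal Utility at Every Leakage, up to a Doubly Logarithmic Term

Claude

*Autonomous unpublished manuscript*

**Abstract.** An agent sees useful data $Y$, which is correlated with private data $X$, and releases $U$ so as to maximize $I(U;Y)$ under the strong $\ell_1$-privacy criterion with leakage $\epsilon$. Let $k=|\mathcal X|\le m=|\mathcal Y|$. The problem is NP-hard already at $\epsilon=0$. We determine its value for a large class of random sources. Suppose that $k$ is large, that the columns of the leakage matrix are drawn independently from an arbitrary log-concave law, and that no value of $Y$ has probability above $2/\sqrt{km}$. Then with high probability, for all $\epsilon\ge0$ at once, the optimal utility is $H(Y)-\log R$ up to $O(\log\log k)$. Here $R$ is an explicit effective rank of the leakage matrix, which a convex program gives within a factor of four. The error depends on neither $\epsilon$ nor $m$, and its order cannot be improved. For a uniformly chosen joint distribution, $R$ is of order $1+\min\{\epsilon^{-2},k/\log m\}$. We also give a polynomial-time mechanism that is private for every source and, with high probability, within $O(\log\log m)$ of optimal for the sources above. For $\epsilon\le1/(24\log k)$, it has the same guarantee on sources with an arbitrary biregular support and random two-valued weights.

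## I. Introduction

Data worth sharing usually carry traces of something that should stay hidden. A watermarked image, for instance, tells its viewer about the picture and also about the embedded label. A privacy mechanism must remove the second kind of information, and the basic question is how much of the first kind is lost with it.

In [1], this question is posed as the privacy funnel, with mutual information measuring both utility and leakage. In [2], the case of perfect privacy is reduced to a linear program over the vertices of a polytope, and in [3] leakage is measured by average total variation. In [4], a point-wise $\chi^2$ criterion is treated for small leakage and an invertible leakage matrix.

Our starting point is the work of Zamani, Oechtering and Skoglund [5], who introduce the strong $\ell_1$-privacy criterion and allow a fat leakage matrix. They show that information can be released both through the null space of the matrix and through its non-singular part. For non-degenerate sources and sufficiently small leakage, they approximate the optimum by exponentially many linear programs. Further bounds and extensions appear in [6]–[8]. In [9], the privacy funnel is shown to be NP-hard. In [10], it is shown to be NP-complete to decide whether the perfectly private utility equals $H(Y|X)$.

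These works do not say how large the optimal utility is when the alphabets are large, or how much leakage is needed before it improves substantially. Consider a joint distribution chosen uniformly at random, with $k=|\mathcal X|\le m=|\mathcal Y|$. The vertices used in [2], [5] show that perfect privacy costs at most $\log k$ of the entropy $H(Y)$. A converse that also holds for an agent who sees $X$ can certify only a bounded cost, because $I(X;Y)$ is typically bounded and such an agent loses only $I(X;Y)+\log(I(X;Y)+1)+O(1)$ [11]. We show that, with high probability, the cost at leakage $\epsilon$ is

$$\log\Big(1+\min\Big\{\frac1{\epsilon^2},\frac{k}{\log m}\Big\}\Big)+O(\log\log k).$$

This is one case of a formula that holds for independent columns with any log-concave law, provided $P_Y$ has no large atoms. The formula shows that a leakage budget lowers the rank of the leakage matrix, and that a large alphabet $\mathcal Y$ divides the remaining rank by $\log m$.

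Several tools come from other fields. The splitting procedure in Section III-A follows the cube method [12] and discrepancy walks [13]. Error bounds in terms of spectral tails are known for positive quadrature [14]. Our Gaussian representation of a log-concave vector rests on stochastic localization [15], an estimate stated in [16], and a device of Maurey reported in [17]; see [18], [19] for other representations by sums of Gaussians. Coupling copies of a variable to have a constant sum is known as complete mixability [20]. Our cancellation scheme is related to the walk of [21] and to successive encoding in sparse regression codes [22].

The contributions are as follows.

**(i)** Section II defines an effective rank of the leakage matrix and relates it to a convex program.

**(ii)** Section III gives a polynomial-time mechanism for every source and every leakage. It then proves the main result, which determines the optimal utility of log-concave sources up to $O(\log\log k)$. Finally, it treats a class of strongly dependent sources at small leakage.

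**(iii)** Section IV explains the geometry behind the formula and discusses its scope.

**(iv)** Section V evaluates the formula in two examples and shows that the order of its error is necessary.

Section VI contains concluding remarks.

## II. System Model and Problem Formulation

Let $X$ and $Y$ take $k$ and $m\ge k$ values. Write $p=P_Y$, assumed positive, and let $W=P_{X|Y}$ be the leakage matrix, with columns $w_y$. No assumption is made on its rank. Logarithms are natural, $L=\log m$, and $\|\cdot\|$ is the Euclidean or operator norm. The letters $C,c$ denote positive universal constants that may change from line to line, and $k_0$ is a sufficiently large universal constant. We use $0/0=0$ and $a/0=\infty$ for $a>0$.

**Definition 1** ([5]). A mechanism $P_{U|Y}$ with $X-Y-U$ meets the *strong $\ell_1$-privacy criterion* with leakage $\epsilon$ if $\|P_{X|U=u}-P_X\|_1\le\epsilon$ for every output $u$.

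Let $f_\epsilon$ be the supremum of $I(U;Y)$ over such mechanisms with finitely many outputs. We study the *cost of privacy*

$$\Gamma_\epsilon=H(Y)-f_\epsilon=\inf H(Y|U).$$

In terms of the posteriors $q_u=P_{Y|U=u}$, a feasible mechanism is the same as a decomposition

$$p=\sum_uP_U(u)\,q_u,\qquad \|W(q_u-p)\|_1\le\epsilon\quad\text{for all }u. \tag{1}$$

**Remark 1.** Every probability vector $z$ is a mixture of vertices of $\{q\ge0:Wq=Wz\}$. These are probability vectors with at most $k$ non-zero entries. Hence $0\le\Gamma_\epsilon\le\log k$, as in [2].

**Definition 2.** Let $S$ be a positive semidefinite $k\times k$ matrix of rank less than $k$, and let $(b_x)_{x\in\mathcal X}$ be vectors with Gram matrix $S$. For an integer $r\ge0$ and a real $t\ge1$, put

$$\Delta_r(S)=\min_{\dim E\le r}\ \sum_x\operatorname{dist}(b_x,E),\qquad 
R_S(\epsilon,t)=1+\min_{r\ge0}\Big\{\frac rt+\frac{\Delta_r(S)^2}{\epsilon^2}\Big\},$$

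where $E$ ranges over linear subspaces. The *effective rank* of the source is $R=R_\Sigma$, where

$$\Sigma=\sum_yp_y(w_y-P_X)(w_y-P_X)^T .$$

The function $R_S(\cdot,t)$ is continuous and non-increasing on $[0,\infty)$, takes values in $[1,k]$, and tends to $1$. Also $R_S(\epsilon,1)\le tR_S(\epsilon,t)$.

**Proposition 1.** The value $\Delta_r(S)$ does not depend on the choice of $(b_x)$. If $S'\preceq aS$ with $a\ge1$, then $R_{S'}\le aR_S$. Moreover, $\Phi\le R_S(\epsilon,t)-1\le4\Phi$, where

$$\Phi=\min_T\Big\{\frac{\|T\|_F^2}{t}+\frac1{\epsilon^2}\Big(\sum_x\|b_x-Tb_x\|\Big)^2\Big\} \tag{2}$$

is a convex program over square matrices $T$.

*Proof.* If $S'\preceq aS$, then $b_x\mapsto b'_x$ extends to a linear map of norm at most $\sqrt a$. Applying this map to $E$ proves the first two claims. Taking $T$ to be an orthogonal projection gives $\Phi\le R_S-1$.

Conversely, given $T$, let $E$ be spanned by the right singular vectors of $I-T$ with singular value below $1/2$. Each such vector $e$ has $\|Te\|>1/2$, so $\dim E\le4\|T\|_F^2$. Also $\operatorname{dist}(b,E)\le2\|b-Tb\|$ for every $b$. ∎

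**Remark 2.** Omit any $x$ with $P_X(x)=0$. Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $\operatorname{diag}(P_X)^{-1/2}\Sigma\operatorname{diag}(P_X)^{-1/2}$, which are the principal inertia components [23]. By the Cauchy–Schwarz inequality, $\Delta_r(\Sigma)^2\le\sum_{i>r}\lambda_i$.

## III. Privacy Mechanism Design

### A. A mechanism for every source

The design replaces $W$ by an approximation of low rank and works in the larger null space of that approximation. Starting from $p$, it repeatedly splits a posterior in two along a null direction that leaks little through the neglected part of $W$.

**Theorem 1.** For every source and every $\epsilon\ge0$, there is a feasible mechanism with

$$H(Y|U=u)\le\log\big(5R(\epsilon,1)\big)\quad\text{for every }u .$$

A feasible mechanism with at most $m$ outputs and $H(Y|U)\le\log R(\epsilon,1)+4$ can be computed from a solution of (2), using one singular value decomposition and polynomially many operations on real numbers.

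*Proof.* See Appendix A. The operations are arithmetic, comparisons, square roots and logarithms. ∎

**Remark 3.** The choice $r=k-1$ recovers Remark 1 up to a constant. The choice $r=0$ gives a point-wise form of a soft-covering bound [24], which diverges as $\epsilon\to0$. Intermediate ranks can improve on both.

### B. Optimal utility of log-concave sources

A probability measure is *log-concave* if it has a density $e^{-\phi}$ on the affine hull of its support, where $\phi$ is convex and may take the value $+\infty$. Examples on the probability simplex are uniform laws on convex sets, Dirichlet laws with parameters at least one, and truncated Gaussians of any covariance.

**Definition 3.** A *log-concave source* has a fixed marginal $p$ with $\max_yp_y\le2/\sqrt{km}$, and columns $w_y$ drawn independently from a log-concave law $\mu$ on the probability simplex of $\mathbb R^k$.

The condition on $p$ holds, in particular, when $Y$ is uniform. The following is our main result.

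**Theorem 2.** Let $m\ge k\ge k_0$. For every log-concave source, with probability at least $1-k^{-2}$,

$$\big|\,f_\epsilon-H(Y)+\log R(\epsilon,\log m)\,\big|\le5\log\log k+C\qquad\text{for all }\epsilon\ge0. \tag{3}$$

On the same event, (3) also holds with $R_S$ in place of $R$, where $S$ is the covariance of $\mu$. Furthermore, on this event the efficient mechanism of Theorem 1 has utility at least $f_\epsilon-6\log\log m-C$.

Write $w_y=\bar w+Bv_y$, where $\bar w$ is the mean of $\mu$, $S=BB^T$, and $b_x$ are the rows of $B$. The $v_y$ are independent with a compactly supported log-concave law $\mu_0$ that is isotropic, meaning that it has mean zero and identity covariance. By appending independent uniform coordinates to $v_y$ and zero columns to $B$, we take $v_y\in\mathbb R^k$. Let $V$ be the matrix with columns $v_y$. For every probability vector $q$,

$$W(q-p)=BV(q-p). \tag{4}$$

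Both directions of the theorem use the following representation.

**Lemma 1.** Let $k\ge k_0$. There are numbers $c/\log k\le\theta\le1$ and $2\le\kappa\le C\log k$, and a coupling of $v\sim\mu_0$ with standard Gaussian vectors $G,F^+,F^-$, with the following properties. The vector $G$ is independent of $F^+$, it is also independent of $F^-$, and with probability at least $1-k^{-20}$,

$$v=\theta G+\frac\kappa2\,(F^++F^-). \tag{5}$$

*Proof.* See Appendix B. Independence of $G$ from the pair $(F^+,F^-)$ is neither claimed nor used. ∎

**Proposition 2** (Converse). In the setting of Theorem 2, fix $\epsilon\ge0$. With probability at least $1-k^{-4}$,

$$\Gamma_\epsilon\ge\log R_S(\epsilon,L)-5\log\log k-C .$$

*Proof.* See Appendix C. ∎

**Proposition 3** (Achievability). In the setting of Theorem 2, fix $\epsilon\ge0$ and let $m\ge k^{400}$. With probability at least $1-k^{-4}$,

$$\Gamma_\epsilon\le\log R_S(\epsilon,L)+4\log\log k+C\qquad\text{and}\qquad S\preceq2\Sigma .$$

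*Proof.* See Appendix D. ∎

*Proof of Theorem 2.* Choose $0=\epsilon_0<\dots<\epsilon_j$, with $j\le\log_2k$, such that $R_S(\cdot,L)$ halves from each point to the next and $R_S(\epsilon_j,L)\le2$. Apply Proposition 2 at these points, and also Proposition 3 if $m\ge k^{400}$. Since $\Gamma_\epsilon$ is non-negative and non-increasing, the conclusions extend to all $\epsilon$ with $C$ increased by $\log2$.

Next we compare $R$ with $R_S$. For a unit vector $e$, each fixed moment of $\langle e,v_y\rangle$ is bounded by a universal constant [25]. Since $\|p\|^2\le2/k$, the Marcinkiewicz–Zygmund inequality for the tenth moment gives

$$\mathbb P\Big(\sum_yp_y\langle e,v_y\rangle^2>2\Big)\le C\|p\|^{10}\le Ck^{-5}.$$

For each $r<k$, take a subspace $E$ attaining $\Delta_r(S)$. Apply the last bound to the direction of the component $e_x$ of each $b_x$ orthogonal to $E$. This involves at most $k^2$ directions.

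If $K$ is the $p$-weighted covariance of the $v_y$, then the vectors $K^{1/2}b_x$ have Gram matrix $\Sigma$. Except with probability $Ck^{-3}$, we therefore have, for all $r$ and $x$,

$$\operatorname{dist}(K^{1/2}b_x,K^{1/2}E)^2\le e_x^TKe_x\le2\|e_x\|^2 .$$

Thus $R\le2R_S$, and Proposition 2 gives the lower bound on $\Gamma_\epsilon$ in terms of both $R_S$ and $R$.

If $m\ge k^{400}$, then $R_S\le2R$ by Propositions 1 and 3, and Proposition 3 gives both upper bounds. If $m<k^{400}$, they follow from Theorem 1, because

$$\Gamma_\epsilon\le\log\big(5L\,R(\epsilon,L)\big)\le\log R(\epsilon,L)+\log\log k+C .$$

The last claim follows from (3) and $R(\epsilon,1)\le LR(\epsilon,L)$. ∎

### C. Strongly dependent sources

In the next model, the support of $P_{XY}$ is any biregular pattern and only the weights are random. Let $A$ be a $k\times m$ zero-one matrix with $d\ge1$ ones in each column and $md/k$ ones in each row. With independent uniform signs $\zeta_{xy}$, put

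$$M_{xy}=A_{xy}(2+\zeta_{xy}),\qquad P_{XY}=\frac{M}{\sum_{x,y}M_{xy}} .$$

On the support, $w_y(x)/P_X(x)$ lies between $k/(9d)$ and $9k/d$. Hence $I(X;Y)=\log(k/d)+O(1)$.

**Theorem 3.** Let $m\ge k\ge k_0$ and $R^*=\min\{k,\,k/(d\epsilon^2)\}$. For every such $A$, with probability at least $1-k^{-2}$,

$$\log R^*-4\log\log m-C\le\Gamma_\epsilon\le\log R^*+C\qquad\text{for all }0\le\epsilon\le\frac1{24\log k}.$$

The efficient mechanism of Theorem 1 achieves the upper bound.

*Proof.* See Appendix E. ∎

For these sources and leakages, the cost is therefore $\min\{H(X),\,I(X;Y)+2\log(1/\epsilon)\}$ up to $O(\log\log m)$.

## IV. Geometric Interpretation and Discussion

The following picture is informal and is not used in the proofs. A posterior spread over $s$ columns moves $P_X$ by an average of $s$ random vectors, which has size $s^{-1/2}$ in each direction of $v$. The mechanism cancels this displacement in a subspace of dimension $r$ and leaves the rest to the leakage budget. This requires $\Delta_r/\sqrt s\lesssim\epsilon$.

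The part to be cancelled has length $\sqrt{r/s}$. Among $m$ random columns, some reach about $\sqrt{\log m}$ in a typical direction, a familiar feature of random polytopes [25]. Cancellation is thus possible when $r/s\lesssim\log m$. The two conditions together give $s\approx R(\epsilon,\log m)$.

The columns that cancel a displacement create a new one. These displacements are cancelled in turn by further columns with geometrically decreasing weights. The resulting posterior can have a large support, but its entropy exceeds $\log s$ by only a constant. This is why counting the non-zero entries of a vertex, as in Remark 1, can greatly overestimate the cost.

**Remark 4.** A non-negative log-concave variable has variance at most its squared mean. For a log-concave source it follows that

$$\mathbb E\,I(X;Y)\le\mathbb E\,D(w_y\|\bar w)\le\log2 .$$

These sources are thus weakly dependent, although their cost of privacy can be close to $\log k$. Theorem 3 covers a class in which $I(X;Y)$ is large.

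**Remark 5.** Theorems 2 and 3 concern large alphabets, and we have not optimized $k_0$ or $C$. The mechanism of Proposition 3, which gains the factor $\log m$, is an existence result. We do not show that it can be computed efficiently.

## V. Examples

### A. A uniformly chosen source

**Corollary 1.** Let $m\ge k\ge k_0$, and let $P_{XY}$ be uniformly distributed over all $k\times m$ joint distributions. With probability at least $1-2k^{-2}$, for all $\epsilon\ge0$,

$$\Big|\,\Gamma_\epsilon-\log\Big(1+\min\Big\{\frac1{\epsilon^2},\frac k{\log m}\Big\}\Big)\Big|\le5\log\log k+C .$$

*Proof.* Realize $P_{XY}$ by normalizing a matrix of independent unit exponential variables. The columns $w_y$ are then independent, uniform on the simplex, and independent of $p$. By Chernoff's bound, a given column sum exceeds $1.8\sqrt{km}$ with probability at most $e^{-0.18\sqrt{km}}$. The total is below $0.9km$ with probability at most $e^{-ckm}$. So $p$ satisfies Definition 3 except with probability $e^{-ck}$.

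Here $S=\frac1{k(k+1)}(I-\frac1k\mathbf1\mathbf1^T)$ and $\|b_x\|\le1/k$. Thus $\Delta_0\le1$ and $\Delta_{k-1}=0$. If $\dim E\le r$, then

$$\sum_x\operatorname{dist}(b_x,E)\ge k\sum_x\operatorname{dist}(b_x,E)^2\ge\frac{k-1-r}{k+1},$$

so $\Delta_r\ge1/3$ for $r\le k/2$. Hence $R_S(\epsilon,L)$ is within a constant factor of $1+\min\{\epsilon^{-2},k/L\}$, and Theorem 2 applies. ∎

This locates the point at which leakage starts to pay. For $\epsilon\le\sqrt{L/k}$, the gain $f_\epsilon-f_0$ is $O(\log\log k)$. For $\sqrt{L/k}\le\epsilon\le1$, it is $\log(\epsilon^2k/L)+O(\log\log k)$.

The same example shows that the error in (3) cannot be $o(\log\log k)$.

**Proposition 4.** In Corollary 1, let $m\ge e^k$. Then $R(0,L)\le2$, while $\Gamma_0\ge\log\log k-C$ with probability tending to one as $k\to\infty$.

*Proof.* The first claim follows by taking $r=k-1$. Under perfect privacy, $q_u(y)w_y(x)\le P_X(x)$ for all $u,x,y$. Therefore

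$$\Gamma_0\ge\sum_yp_y\log\max_x\frac{w_y(x)}{P_X(x)},$$

and every term is non-negative. With probability tending to one, $\max_xP_X(x)\le2/k$.

Except with probability $e^{-\sqrt k}+e^{-ck}$, a sample of $k$ unit exponentials has maximum at least $\frac12\log k$ and sum at most $2k$. By Markov's inequality, with probability tending to one, the columns with $\max_xw_y(x)\ge(\log k)/(4k)$ have $p$-mass at least $1-1/k$. Then $\Gamma_0\ge(1-1/k)\log(\frac18\log k)$. ∎

### B. A decaying spectrum

Let $k$ be a power of two, and let $\phi_1,\dots,\phi_{k-1}\in\{\pm1\}^k$ be the non-constant Walsh vectors. Fix $\alpha>1$, let $Y$ be uniform, and draw each column as

$$w=\frac1k\Big(\mathbf1+c_\alpha\sum_{j<k}j^{-\alpha}\zeta_j\phi_j\Big),\qquad c_\alpha^{-1}=\sum_{j\ge1}j^{-\alpha},$$

with $\zeta_j$ independent and uniform on $[-1,1]$.

For $1\le r\le k/4$, $\Delta_r(S)^2$ is of order $r^{1-2\alpha}$, with constants depending on $\alpha$. The upper bound, valid for every $r\ge1$, follows by letting $E$ span the first $r$ coordinates. For the lower bound, keep only the coordinates $r<j\le3r$ and argue as in Corollary 1. Theorem 2 then gives, with high probability and for all $\epsilon\le1$,

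$$\Gamma_\epsilon=\log\Big(1+\frac1L\min\Big\{k,\Big(\frac L{\epsilon^2}\Big)^{1/(2\alpha)}\Big\}\Big)+O_\alpha(\log\log k).$$

Leakage now starts to pay at about $\sqrt L\,k^{-\alpha}$, much earlier than for a uniformly chosen source.

## VI. Conclusion

For log-concave sources on large alphabets, the optimal utility under the strong $\ell_1$-privacy criterion is, with high probability, $H(Y)$ minus the logarithm of an effective rank, up to $O(\log\log|\mathcal X|)$. This holds at every leakage, including zero, and for arbitrarily fat leakage matrices. A polynomial-time mechanism comes within $O(\log\log|\mathcal Y|)$ of this value. It remains open whether an efficient mechanism can come within $O(\log\log|\mathcal X|)$, and whether one formula covers the sources of both Theorem 2 and Theorem 3.

## Appendix A

We prove Theorem 1. Realize $b_x$ as the function $y\mapsto w_y(x)-P_X(x)$ in $L^2(p)$. Fix a subspace $E$ of dimension at most $r$. Let $e_x$ be the component of $b_x$ orthogonal to $E$, let $\delta_x$ be its $L^2(p)$ norm, and let $\Delta=\sum_x\delta_x$. Assume $\Delta=0$ if $\epsilon=0$. Summing over those $x$ with $\delta_x>0$, define

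$$Q(z)=\sum_x\frac{(e_x^Tz)^2}{\delta_x},\qquad\tau(y)=\sum_x\frac{e_x(y)^2}{\delta_x}.$$

Then $\tau^Tp=\Delta$. If $\mathbf1^Tz=0$ and $g^Tz=0$ for all $g\in E$, then $(Wz)_x=e_x^Tz$. In that case the Cauchy–Schwarz inequality gives

$$\|Wz\|_1^2\le\Delta\,Q(z). \tag{6}$$

Put $r'=r+4$ and $s=r'+1+5\Delta^2/\epsilon^2$. Call a posterior $q$ *open* if $H(q)>\log s$.

*One split.* Let $q$ be open, with $\tau^Tq=\Delta$ and support size $n\ge e^{H(q)}>r'$. Consider the vectors $z$ on this support that satisfy $g^Tz=0$ for every

$$g\in E\cup\{\mathbf1,\ \tau,\ \log q,\ \nabla Q(q-p)\}.$$

They form a space of dimension at least $n-r'$. With respect to the squared norm $\chi(z)=\sum_yz_y^2/q_y$, the form $Q$ has trace $\tau^Tq=\Delta$ on all vectors with this support. So any orthonormal basis of our space contains a vector with

$$Q(z)\le\frac{\Delta}{n-r'}\,\chi(z).$$

Scale it so that $\max_y|z_y|/q_y=1$. Replace $q$ by the probability vectors $q^\pm=q\pm z$, each with half its weight. At least one of them has smaller support, and $\tau^Tq^\pm=\Delta$.

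The constraints on $z$ give

$$H(q)-H(q^\pm)=D(q^\pm\|q)\le\log2,\qquad Q(q^\pm-p)=Q(q-p)+Q(z).$$

Since $(1+a)\log(1+a)-a\ge\frac38a^2$ on $[-1,1]$, we have $D(q^\pm\|q)\ge\frac38\chi(z)$. Hence

$$Q(q^\pm-p)-Q(q-p)\le\frac{8\Delta}3\cdot\frac{H(q)-H(q^\pm)}{e^{H(q)}-r'}. \tag{7}$$

*Privacy.* Start from $p$, and in each round split every open posterior. Sum (7) along the path leading to any posterior $q$. Bounding all steps but the last by an integral gives

$$Q(q-p)\le\frac{8\Delta}3\Big(\int_{\log s}^\infty\frac{dh}{e^h-r'}+\frac{\log2}{s-r'}\Big)\le\frac{8(1+\log2)}3\cdot\frac\Delta{s-r'}\le\frac{5\Delta}{s-r'}.$$

By (6), every posterior produced, open or not, satisfies $\|W(q-p)\|_1\le\epsilon$.

*Convergence.* The potential $\sum_{u\text{ open}}P_U(u)2^{|\operatorname{supp}q_u|}$ is initially at most $2^m$. Each round multiplies it by at most $3/4$, so the weight of the open posteriors tends to zero. Hence $p$ lies in the convex hull of the compact set of probability vectors with $\|W(q-p)\|_1\le\epsilon$ and $H(q)\le\log s$. For the optimal $r$ and $E$ we have $s\le5R(\epsilon,1)$, which proves the first claim.

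*Computation.* Obtain $E$ from (2) as in Proposition 1, so that $s\le20R(\epsilon,1)$. Whenever there are more than $m$ posteriors, they are linearly dependent. Move their weights along a dependence, in a direction that does not increase the potential, until one weight vanishes. This preserves (1).

After $5m$ rounds, the open posteriors have weight at most $2^m(3/4)^{5m}\le2^{-m}$. Thus $H(Y|U)\le\log s+2^{-m}\log m\le\log R(\epsilon,1)+4$. ∎

## Appendix B

We prove Lemma 1 from the following known result. It is [16, Corollary 2.2, (27), (33) and (44)], combined with Klartag's bound on the Kannan–Lovász–Simonovits constant [26].

*Let $\mu_0$ be isotropic, log-concave and compactly supported in $\mathbb R^k$. There are a standard Brownian motion $\mathsf B^1$ and a continuous adapted process of symmetric matrices $0\preceq A_t\preceq I/t$ such that $v=\int_0^\infty A_t\,d\mathsf B^1_t$ has law $\mu_0$. With probability at least $1-k^{-20}$, we have $I/2\preceq A_t\preceq2I$ for all $t\le t_0=c/\log^2k$.*

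We may assume $t_0\le1/2$. For $t\le t_0$, obtain $\tilde A_t$ by clipping the eigenvalues of $A_t$ to $[1/2,2]$. For $t>t_0$, let $\tilde A_t=A_t$. Then $\tilde v=\int_0^\infty\tilde A_t\,d\mathsf B^1_t$ equals $v$ with probability at least $1-k^{-20}$.

Let $K_t=\frac12\tilde A_t^{-1}$ for $t\le t_0$ and $K_t=0$ afterwards, and put $K'_t=(I-K_t^2)^{1/2}$. Take further independent Brownian motions $\mathsf B^2,\mathsf B^3$, and define

$$d\mathsf M=K_t\,d\mathsf B^1+K'_t\,d\mathsf B^2,\qquad d\mathsf M'=K'_t\,d\mathsf B^1-K_t\,d\mathsf B^2 .$$

The matrices $K_t$ and $K'_t$ commute. By Lévy's characterization, $\mathsf M$ and $\mathsf M'$ are independent Brownian motions. Also $d\mathsf B^1=K_t\,d\mathsf M+K'_t\,d\mathsf M'$, so

$$\tilde v=\tfrac12\mathsf M_{t_0}+\int_0^\infty D_t\,d\mathsf M'_t,\qquad D_t=\tilde A_tK'_t .$$

The matrix $D_t$ is symmetric and satisfies $0\preceq D_t\preceq\gamma_tI$, where $\gamma_t=1/\max\{t,t_0\}$. Following Maurey's device [17], put

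$$d\mathsf M^\pm=\gamma_t^{-1}\Big(D_t\,d\mathsf M'\pm(\gamma_t^2I-D_t^2)^{1/2}\,d\mathsf B^3\Big).$$

For each sign, Lévy's characterization shows that $(\mathsf M,\mathsf M^\pm)$ is a standard Brownian motion in $\mathbb R^{2k}$. Since $\int_0^\infty\gamma_t^2dt=2/t_0$, the lemma holds with

$$\theta=\frac{\sqrt{t_0}}2,\qquad\kappa=\sqrt{\frac2{t_0}},\qquad G=\frac{\mathsf M_{t_0}}{\sqrt{t_0}},\qquad F^\pm=\frac1\kappa\int_0^\infty\gamma_t\,d\mathsf M_t^\pm .\qquad∎$$

## Appendix C

We prove Proposition 2. The standard concentration inequalities used here and in Appendix E can be found in [27]. Define the seminorm

$$\|g\|_*=\min_h\Big\{\frac{\|B(g-h)\|_1}\epsilon+\frac{\|h\|}{\sqrt L}\Big\},$$

and let $\ell=\mathbb E\|G\|_*\le\sqrt k$. We have $\|g\|_*\le\|g\|/\sqrt L$. By (4), every feasible posterior satisfies

$$\|V(q-p)\|_*\le1. \tag{8}$$

*Step 1: $\ell$ controls the effective rank.* Let $h(g)$ be the minimizer of least norm, and put $T=\mathbb E[G\,h(G)^T]$. The Gaussian Poincaré inequality gives $\mathbb E\|G\|_*^2\le1+\ell^2$. By Bessel's inequality,

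$$\|T\|_F^2\le\mathbb E\|h(G)\|^2\le L(1+\ell^2).$$

Let $n_x$ be a unit vector in the direction of $b_x-Tb_x=\mathbb E[G\langle b_x,G-h(G)\rangle]$. Then

$$\sum_x\|b_x-Tb_x\|\le\mathbb E\Big[\max_x|\langle n_x,G\rangle|\ \|B(G-h(G))\|_1\Big]\le C\epsilon\sqrt{(1+\ell^2)\log k}.$$

Proposition 1 now gives

$$R_S(\epsilon,L)\le C(1+\ell^2)\log k. \tag{9}$$

Put $s=\lfloor(\theta\ell/(16\kappa))^2\rfloor$. If $s=0$, then $R_S\le C\log^5k$ and there is nothing to prove. Otherwise $1\le s\le k$ and $s\ge cR_S/\log^5k$. It remains to show that $\Gamma_\epsilon\ge\log s-C$.

*Step 2: a bound for all posteriors at once.* Apply Lemma 1 independently to the columns. This gives standard Gaussian matrices $\mathbf G,\mathbf F^\pm$, with $\mathbf G$ independent of $\mathbf F^+$ and also of $\mathbf F^-$. Put $\tilde V=\theta\mathbf G+\frac\kappa2(\mathbf F^++\mathbf F^-)$.

Let $\mathcal A$ consist of the non-zero vectors in $(\frac1s\mathbb Z_{\ge0})^m$ with sum at most one. Let $\mathcal Z$ consist of the vectors in $\{0,1/s\}^m$ with sum at most one. Each set has at most $(m+1)^s$ elements. Rounding down writes any probability vector as $q=a+z$, with $a\in\mathcal A\cup\{0\}$ and $z\in\operatorname{conv}\mathcal Z$. In particular, $\|z\|\le s^{-1/2}$.

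For $a\in\mathcal A$, let $\varphi_a$ be the least-norm subgradient of $\|\cdot\|_*$ at $\mathbf Ga$. It is a function of $\mathbf Ga$ and satisfies

$$\langle\varphi_a,\mathbf Ga\rangle=\|\mathbf Ga\|_*,\qquad\langle\varphi_a,\cdot\rangle\le\|\cdot\|_*,\qquad\|\varphi_a\|\le L^{-1/2}.$$

For fixed $a\in\mathcal A$ and $z\in\mathcal Z$, each of the following four inequalities fails with probability at most $e^{-8sL}$:

$$\|\mathbf Ga\|_*\ge(\ell-4\sqrt s)\|a\|,\qquad\langle\varphi_a,\mathbf Gz\rangle\ge-4,\qquad\langle\varphi_a,\mathbf F^\pm(a+z)\rangle\ge-4\sqrt s\,\|a\|-4 .$$

The first is Gaussian concentration. For the second, write $z=\lambda a+z'$ with $z'\perp a$. Then $\lambda\ge0$, so the term $\lambda a$ contributes a non-negative amount. The vector $\mathbf Gz'$ is independent of $\varphi_a$, so it contributes a conditionally centered Gaussian of variance at most $1/(sL)$. The last two follow from the independence of $\mathbf F^\pm$ and $\varphi_a$.

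Except with probability $4(m+1)^{2s}m^{-8s}\le Ck^{-6}$, these inequalities hold for all $a$ and $z$. By linearity they extend to $z\in\operatorname{conv}\mathcal Z$. Since $\theta\le\kappa$ and $\theta\ell\ge16\kappa\sqrt s$, every probability vector then satisfies

$$\|\tilde Vq\|_*\ge(\theta\ell-8\kappa\sqrt s)\|a\|-8\kappa\ge8\kappa\big(\sqrt s\,\|q\|-2\big). \tag{10}$$

When $a=0$, this is trivial.

*Step 3: return to $V$.* By Lemma 1 and the Cauchy–Schwarz inequality, $\mathbb E\|v_y-\tilde v_y\|\le k^{-9}$. Hence, except with probability $k^{-8}$,

$$\sum_yp_y\|v_y-\tilde v_y\|\le1/k .$$

Since $\|p\|^2\le2/k$, we also have $\|\tilde Vp\|\le6\kappa$, except with probability $3e^{-k/2}$.

Take any feasible mechanism. By (1) and Markov's inequality, the outputs with $\sum_yq_u(y)\|v_y-\tilde v_y\|\le1$ have total weight at least $1-1/k$. For these outputs, (8) gives $\|\tilde Vq_u\|_*\le3+6\kappa\le8\kappa$. Then (10) gives $\|q_u\|^2\le9/s$, so

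$$H(q_u)\ge-\log\|q_u\|^2\ge\log(s/9).$$

As $s\le k$, it follows that $H(Y|U)\ge\log s-C$. ∎

## Appendix D

We prove Proposition 3. We first couple copies of $\mu_0$ so that their weighted sum nearly cancels in a chosen subspace. We then transfer this coupling to the actual columns, and finally remove the remaining error.

Let $r$ and $E$ attain $R_S=R_S(\epsilon,L)$, and let $\Pi$ be the orthogonal projection onto $E$. Put $\eta=1/\log k$ and $s=\lceil C_1R_S\log^4k\rceil$, where $C_1$ is a large universal constant. If $s>k$, the bound on $\Gamma_\epsilon$ follows from Remark 1, so we assume $s\le k$ when proving that bound.

Let $P$ be a law on $(\mathbb R^k)^N$, and let $P_t$ be the law of its first $t$ vectors. Call $P$ a *$\Lambda$-coupling* if every marginal is $\mu_0$ and, for each $t$, the density $h_t=dP_t/d(P_{t-1}\otimes\mu_0)$ exists and satisfies

$$\int h_t^2\,d(P_{t-1}\otimes\mu_0)\le\Lambda .$$

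**Lemma 2.** There are $N\le k^8$, a probability vector $(a_1,\dots,a_N)$ with $\min_ta_t\ge k^{-14}$ and $H(a)\le\log(16s)$, and an $m^{1/20}$-coupling of vectors $v^1,\dots,v^N$, with the following property. With probability at least $1-\eta/4$, the sum $g=\sum_ta_tv^t$ satisfies

$$\|B(I-\Pi)g\|_1\le\epsilon/2,\qquad\|\Pi g\|\le k^{-4}. \tag{11}$$

*Proof.* Put $\sigma^2=(\theta^2+\kappa^2)/(s+4)$ and $\rho=2\sigma/\theta$. For large $C_1$ we have $\rho^2\le1/(40R_S)$. In particular, $\sigma\le1$ and $\rho^2r\le L/40$.

Take two complete binary trees of depth $n$, where $k^6\le2^n<2k^6$. Each node $\nu$ will have an input $\xi_\nu\sim\mathcal N(0,\Pi)$. The two roots receive $\xi$ and $-\xi$. A node of depth $|\nu|<n$ does the following for $j=1,\dots,s$, each time with fresh randomness:

1. Draw $G'_j\sim\mathcal N(0,I-\rho^2\Pi)$, and set $G_j=G'_j-\rho\xi_\nu$.
2. Draw $(v^j,F_j^+,F_j^-)$ from the conditional law in Lemma 1 given $G=G_j$.

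Each $G_j$ is standard Gaussian, so each $v^j$ has law $\mu_0$. Define

$$Z_\nu^\pm=\frac1s\sum_j(\theta G'_j+\kappa F_j^\pm).$$

Fix one sign. Conditionally on $\xi_\nu$ and all the $G'_j$, the vectors $F_j^\pm$ are independent standard Gaussians. Therefore

$$Z_\nu^\pm\sim\mathcal N\Big(0,\ \sigma^2\Pi+\frac{\theta^2+\kappa^2}s(I-\Pi)\Big),$$

where we used $\theta^2+\kappa^2-\theta^2\rho^2=s\sigma^2$. The children of $\nu$ receive the inputs $\xi_{\nu\pm}=\Pi Z_\nu^\pm/\sigma$, which have the required law.

*Weights.* Give each vector produced at $\nu$ the weight $4^{-|\nu|}/(\Omega s)$, where $\Omega=\sum_{|\nu|<n}4^{-|\nu|}\in[2,4]$. There are $N=2s(2^n-1)\le k^8$ vectors, and each weight is at least $k^{-14}$. Under these weights the depth has mean at most one, and hence entropy at most $2\log2$. Given depth $i$, the weights are uniform on $2^{i+1}s$ vectors. So $H(a)\le\log(16s)$.

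*Dependence.* List the vectors with parents before children. For the $j$th vector of node $\nu$, we have the Markov chain

$$(\text{earlier vectors})-\xi_\nu-G_j-v^j .$$

The pair $(\xi_\nu,G_j)$ has correlation $-\rho$ in at most $r$ independent coordinates and no other dependence. Data processing for the $\chi^2$-divergence gives

$$\int h_t^2\,d(P_{t-1}\otimes\mu_0)\le(1-\rho^2)^{-r}\le e^{2\rho^2r}\le m^{1/20}.$$

*Cancellation.* Except with probability $k^{-12}$, identity (5) holds for all $N$ vectors. The average of the vectors at $\nu$ is then $-2\sigma\xi_\nu+\frac12(Z_\nu^++Z_\nu^-)$. The projections onto $E$ telescope and the two roots cancel, leaving

$$\Pi g=\frac{2\sigma}\Omega\,4^{-n}\sum_{|\nu|=n}\xi_\nu .$$

The right side has expected norm at most $2^{1-n}\sqrt k\le k^{-5}$.

On the same event, $(I-\Pi)g$ is a fixed convex combination of the vectors $(I-\Pi)Z_\nu^\pm$. Since $\Delta_r(S)\le\epsilon\sqrt{R_S}$, for large $C_1$ each of them satisfies

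$$\mathbb E\|B(I-\Pi)Z_\nu^\pm\|_1\le\sqrt{2\kappa^2/s}\ \Delta_r(S)\le\epsilon\eta/16 .$$

By Markov's inequality, (11) fails with probability at most $k^{-12}+k^{-1}+\eta/8\le\eta/4$. ∎

**Lemma 3.** Let $P$ be a $\Lambda$-coupling of $N$ vectors, and let $\mathcal G$ be a Borel set. Let $\mathcal Y_1,\dots,\mathcal Y_N$ be disjoint subsets of $\mathcal Y$, with fixed weights $0<\omega_y\le\beta^4\le1$ that sum to one on each subset. Then there is a measure $\pi$ on $\mathcal Y_1\times\dots\times\mathcal Y_N$, depending on the columns, such that:

- $\pi$ is carried by tuples with $(v_{y_1},\dots,v_{y_N})\in\mathcal G$;
- every marginal of $\pi$ is at most $\omega$;
- its total mass $|\pi|$ satisfies $\mathbb E\,(P(\mathcal G)-|\pi|)_+\le5N^2\Lambda\beta$.

*Proof.* Define

$$\pi_t(y_1,\dots,y_t)=\prod_{i\le t}\omega_{y_i}\,h_i(v_{y_1},\dots,v_{y_i}).$$

For a function $\psi$ of $t$ vectors, write $\pi_t[\psi]$ for its sum against $\pi_t$. Independence of the columns gives $\mathbb E\,\pi_t[\psi]=P_t[\psi]$. Put $\delta=\beta^2\sqrt\Lambda$.

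Let $|\psi|\le1$ and fix its first $t-1$ arguments. The sum $\sum_{y\in\mathcal Y_t}\omega_y(\psi h_t)(\cdot,v_y)$ has mean $\psi'=\int\psi h_t\,d\mu_0$, with $|\psi'|\le1$, and variance at most $\beta^4\int h_t^2d\mu_0$. It is independent of $\pi_{t-1}$. Hence

$$\mathbb E\,\pi_{t-1}\Big[\Big|\sum_{y\in\mathcal Y_t}\omega_y(\psi h_t)(\cdot,v_y)-\psi'\Big|\Big]\le\delta. \tag{12}$$

Iterating this bound gives

$$\mathbb E\big|\pi_t[\psi]-P_t[\psi]\big|\le N\delta\qquad\text{whenever }|\psi|\le1. \tag{13}$$

Taking $\psi=1$ in (12) shows that $\pi_t$, summed over its last coordinate, has expected $\ell_1$ distance at most $\delta$ from $\pi_{t-1}$. So the $t$th marginal of $\pi_N$ has expected $\ell_1$ distance at most $N\delta$ from the last marginal of $\pi_t$, which is

$$y\mapsto\omega_y\,\pi_{t-1}[h_t(\cdot,v_y)].$$

Since the $t$th marginal of $P$ is $\mu_0$, we have $P_{t-1}[h_t(\cdot,v_y)]=1$ almost surely. Split $h_t$ into $\min\{h_t,1/\beta\}$ and a non-negative remainder, which is at most $\beta h_t^2$. Applying (13) to the first part, conditionally on $v_y$, gives

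$$\mathbb E\big|\pi_{t-1}[h_t(\cdot,v_y)]-1\big|\le N\delta/\beta+2\Lambda\beta\le3N\Lambda\beta .$$

Thus each marginal of $\pi_N$ has expected $\ell_1$ distance at most $4N\Lambda\beta$ from $\omega$.

Restrict $\pi_N$ to $\mathcal G$. Then, for each $y$ in turn, scale down the tuples containing $y$ until their mass is at most $\omega_y$. The scaling removes expected mass at most $4N^2\Lambda\beta$. Together with (13) for the indicator of $\mathcal G$, this proves the lemma. ∎

*Proof of Proposition 3.* We begin with a linear correction map. Put $\psi(v)=v\,1\{\|v\|\le k^2\}$. Since $\mathbb E\|v\|^4\le Ck^2$, we have $\|\mathbb E\,v\psi(v)^T-I\|\le Ck^{-2}$. Also $\|p\|^2\le\max_yp_y\le m^{-1/2}\le k^{-200}$. By Chebyshev's inequality, except with probability $k^{-8}$, the sums

$$\sum_yp_yv_y,\qquad\sum_yp_yv_yv_y^T,\qquad\sum_yp_yv_y\psi(v_y)^T$$

are within $k^{-3}$ of their means. On this event the $p$-weighted covariance of the $v_y$ is at least $I/2$. This proves $S\preceq2\Sigma$, whatever the value of $s$.

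Let $\phi_y=\psi(v_y)-\sum_{y'}p_{y'}\psi(v_{y'})$ and $K=\sum_yp_yv_y\phi_y^T$. On the same event, $\|K-I\|\le1/2$. The linear map $J$ given by $(Je)_y=p_y\phi_y^TK^{-1}e$ therefore satisfies

$$\mathbf1^TJe=0,\qquad VJe=e,\qquad|(Je)_y|\le4k^2\|e\|\,p_y. \tag{14}$$

Take the weights and coupling of Lemma 2. Greedily choose disjoint sets $\mathcal Y_t$ with $a_t-m^{-1/2}\le p(\mathcal Y_t)\le a_t$, so that $p(\mathcal Y_t)\ge(1-1/k)a_t$. Apply Lemma 3 with $\omega_y=p_y/p(\mathcal Y_t)$, with $\beta=k^4m^{-1/8}$, and with $\mathcal G$ defined by (11). Here

$$5N^2\Lambda\beta\le5k^{20}m^{-3/40}\le5k^{-10}.$$

Except with probability $5k^{-9}$, we thus have $|\pi|\ge1-\eta/4-1/k$.

Give the tuple $u=(y_1,\dots,y_N)$ probability $\pi(u)/|\pi|$. Let $\alpha_u$ be the probability vector with mass $a_t$ at $y_t$, and let $g_u=V\alpha_u$. Denote their averages over $u$ by $\bar\alpha$ and $\bar g$. The marginal bound in Lemma 3 gives

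$$\bar\alpha\le\frac{p}{(1-1/k)|\pi|}\le\frac p{1-\eta/2},\qquad\text{so}\qquad p-(1-\eta)\bar\alpha\ge\frac\eta2\,p .$$

Define

$$q_u=p+(1-\eta)\big(\alpha_u-\bar\alpha-J\Pi(g_u-\bar g)\big).$$

These vectors average exactly to $p$. By (11) and (14), the term containing $J$ is at most $8k^{-2}p_y\le\eta p_y/2$ in absolute value in coordinate $y$. Hence $q_u=(1-\eta)\alpha_u+\eta z_u$ for a probability vector $z_u$. By (4), (11) and (14),

$$\|W(q_u-p)\|_1=(1-\eta)\,\|B(I-\Pi)(g_u-\bar g)\|_1\le\epsilon .$$

Finally, decompose each $z_u$ as in Remark 1, and split $q_u$ accordingly. This leaves $Wq_u$ unchanged, so the mechanism remains feasible. Each resulting posterior has entropy at most

$$\log2+H(a)+\eta\log k\le\log(32s)+1\le\log R_S+4\log\log k+C.\qquad∎$$

## Appendix E

We prove Theorem 3. By Remark 2,

$$\Delta_0(\Sigma)^2\le\sum_{x,y}P_{XY}(x,y)\frac{w_y(x)}{P_X(x)}\le\frac{9k}d .$$

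Hence $R(\epsilon,1)\le10R^*$, and Theorem 1 gives the upper bound. For the lower bound, put $\eta=1/\log k$ and $\tau=12\sqrt{dL}$. Write $A_y$ and $M_y$ for the columns of $A$ and $M$.

*Step 1: a property of the random weights.* Let $1\le s\le c_1\eta k/L$ be an integer, where $c_1$ is a small universal constant. Call $a\in\mathbb R^m$ *admissible* if it has at most $s$ non-zero entries, all in $[1/s,1]\cap m^{-2}\mathbb Z$, and the set

$$\mathcal X_a=\{x:(Aa)_x\ge\eta d/(12k)\}$$

has at least $\eta k/72$ elements. There are at most $m^{4s}$ admissible vectors.

Fix one, and put $Z_x=\sum_yA_{xy}\zeta_{xy}a_y$. These variables are independent and symmetric. For $x\in\mathcal X_a$, their variances satisfy

$$\sigma_x^2=\sum_yA_{xy}a_y^2\ge\sigma_0^2:=\frac{\eta d}{12ks}.$$

Let $\mathcal F_a$ be the set of vectors $\varphi$ supported on $\mathcal X_a$ with $|\varphi_x|\le\sigma_0/\sigma_x$ and

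$$|\langle\varphi,M_y\rangle|\le\tau\ \text{ if }a_y=0,\qquad|\langle\varphi,2A_y\rangle|\le\tau\ \text{ if }a_y>0 .$$

Condition on the columns with $a_y=0$. This fixes $\mathcal F_a$ and does not affect $Z$. Let $\Psi_a=\max_{\varphi\in\mathcal F_a}\langle\varphi,Z\rangle\ge0$.

Consider $\varphi_x=(\sigma_0/\sigma_x)\operatorname{sign}Z_x$ on $\mathcal X_a$, with ties broken by fair coins. Its signs are independent, uniform, and independent of $(|Z_x|)_x$. By Hoeffding's inequality it violates each column constraint with probability at most $2e^{-\tau^2/(18d)}=2m^{-8}$. It therefore lies in $\mathcal F_a$ with probability at least $1/2$. Khintchine's inequality $\mathbb E|Z_x|\ge\sigma_x/\sqrt2$ now gives $\mathbb E\Psi_a\ge\sigma_0|\mathcal X_a|/3$.

As a function of the signs $\zeta_{xy}$ with $a_y>0$, $\Psi_a$ is convex and $\sigma_0|\mathcal X_a|^{1/2}$-Lipschitz. Talagrand's inequality states that a convex 1-Lipschitz function of independent signs deviates from its mean by more than $t$ with probability at most $Ce^{-ct^2}$. Hence, except with probability $Ce^{-c\eta k}$,

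$$\Psi_a\ge\frac{\sigma_0|\mathcal X_a|}6\ge c\,\eta^{3/2}\sqrt{dk/s}. \tag{15}$$

For small $c_1$, a union bound shows that (15) holds for all such $s$ and all admissible $a$ with probability at least $1-k^{-2}$. We work on this event.

*Step 2: feasible posteriors are spread out.* Let $\epsilon\le\eta/24$, and let $q$ be a probability vector with $\|W(q-p)\|_1\le\epsilon$. Suppose that $\mathcal T=\{y:q_y\ge6/s\}$ has $q$-mass at least $\eta$. Put

$$\alpha_y=\frac{d\,q_y}{\|M_y\|_1}\in[q_y/3,\,q_y],\qquad\alpha^0_y=\frac d{\sum_{x,y'}M_{xy'}}\le\frac1m .$$

Then $M\alpha=d\,Wq$ and $M\alpha^0=d\,P_X$. Obtain $a$ by restricting $\alpha-\alpha^0$ to $\mathcal T$ and rounding down to multiples of $m^{-2}$. Since $s\le m/2$, we have $1/s\le q_y/6\le a_y\le\alpha_y$ on $\mathcal T$.

The numbers $(Aa)_x/d$ sum to at least $\eta/6$ and are bounded by $(Wq)_x$. Since $P_X(x)\le3/k$, it follows that

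$$\frac\eta6\le\frac\eta{12}+\frac{3|\mathcal X_a|}k+\epsilon .$$

Thus $|\mathcal X_a|\ge\eta k/72$, and $a$ is admissible.

Every $\varphi\in\mathcal F_a$ has $\|\varphi\|_\infty\le1$. We have $Ma=Z+2Aa$, and the vectors $a,\alpha,\alpha^0$ each have sum at most one. The rounding contributes at most $3ds/m^2\le\tau$. Therefore

$$d\epsilon\ge\langle\varphi,M(\alpha-\alpha^0)\rangle\ge\langle\varphi,Z\rangle-4\tau .$$

Maximizing over $\varphi$ and using (15) gives $s\ge c\eta^3k/(d\epsilon^2+L)$.

Now choose $s=\lfloor c_2\eta^3k/(d\epsilon^2+L)\rfloor$, with $c_2\le c_1$ small enough to contradict the last inequality. Note that $k/(d\epsilon^2+L)\ge R^*/(2L)$. If $s=0$, the claimed lower bound is trivial. Otherwise, every feasible posterior has $q(\mathcal T)<\eta$, and so

$$H(q)\ge(1-\eta)\max\{0,\log(s/6)\}\ge\log R^*-\log L-3\log\log k-C .$$

Since $k\le m$, this proves the theorem. ∎
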